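# Lagrangian split with an additive guarantee: The case of a heterogeneous fleet

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the splitting of a giant tour of $n$ customers among a limited fleet with $t$ vehicle types. We assume that shortening a feasible route at either end keeps it feasible and does not raise its cost. Under the triangle inequality, this covers capacities, distance restrictions and time windows. If the Lagrangian bound is finite, we prove that some split needs at most $t-1$ extra vehicles in total, whatever $n$ is, and we give instances that need $t-2$. With $t$ extra vehicles, the cost exceeds the bound by at most $t$ times the largest route cost. These existence results are topological. We also give a deterministic algorithm, polynomial in both $n$ and $t$, in which the two additive losses are $O(t\min\{t,\log n\})$ instead of $t$. Finally, for some constant $\varepsilon>0$, it is NP-hard to distinguish tours that need no extra vehicle from tours that need more than $\varepsilon t$, even with capacity constraints alone.

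*Keywords:* Route-first cluster-second; Heterogeneous fleet; Lagrangian relaxation; Additive approximation; Necklace splitting

## 1. Introduction

A vehicle routing problem combines two decisions: which customers share a vehicle, and in what order they are visited. Route-first cluster-second methods fix the order first, as a giant tour, and then cut this tour into routes. Beasley [1] expressed the cutting step, called the *split*, as a shortest path problem. Prins [2] made it the core of a successful evolutionary algorithm. The many later uses of the idea are surveyed by Prins et al. [3].

With identical vehicles, the split is well understood. For an unlimited fleet, linear-time algorithms were given by Vidal [4] for capacities and by Gibbons et al. [5] for time windows. Chi and Lian [6] solve the related problem of a shortest path with a prescribed number of arcs in a Monge graph in $O(n\log n)$ time.

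The situation changes when there are $t$ types of vehicles, each in limited supply. The exact dynamic program records how many vehicles of each type have been used, and takes $n^{O(t)}$ time (see Prins [7]). Faster heuristic searches have therefore been developed (see Duhamel et al. [8]). With capacities alone, feasibility is the chain partitioning problem, which Pınar et al. [9] proved NP-complete.

Bouzid et al. [10] introduced a Lagrangian approach to the split. For a fixed number of identical vehicles, they relax an integer linear program (ILP) and repair the relaxed solution. They propose extending the approach to time windows, distance restrictions and heterogeneous fleets. For a heterogeneous fleet, an exact repair need not exist. The question is then how far a relaxed solution can be from a real split, and whether that distance grows with the tour.

In this study, we answer that question for every route model in which shortening a route preserves feasibility and does not raise the cost. Let $z_L$ be the Lagrangian bound, assumed finite in (i) and (ii), and let $c_{\max}$ be the largest cost of a feasible route.

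(i) Some split needs at most $t-1$ extra vehicles, and $t-2$ may be necessary. Some split needs at most $t$ extra vehicles and costs at most $z_L+t\,c_{\max}$ (Theorems 2 and 4).

(ii) A split with at most $E=O(t\min\{t,\log n\})$ extra vehicles and cost at most $z_L+E\,c_{\max}$ can be found in polynomial time, with $t$ part of the input (Theorem 3).

(iii) The least number of extra vehicles can be estimated within $t-1$ in polynomial time. Estimating it within a sufficiently small constant times $t$ is NP-hard, and needs time $n^{t^{1-o(1)}}$ under the Exponential Time Hypothesis (ETH) (Theorems 2 and 5).

We know of no earlier polynomial split procedure for an unbounded number of types whose fleet violation is bounded independently of $n$.

Several tools come from fair division. We use the theorem of Hobby and Rice [11], and the idea of halving and keeping the better half is due to Stromquist and Woodall [12]. Alishahi and Meunier [13] divide a coloured path fairly into two independent sets after deleting one vertex per colour. This is close to our crossover for two splits with no nested routes. Such theorems have also been used to round fractional matchings, by Grandoni et al. [14], with a loss quadratic in the number of budgets, and by Hogan et al. [15]. For tree-structured covering problems, a linear loss follows from basic solutions (see Chakrabarty et al. [16]). That argument does not apply to overlapping routes, where a basic solution can be fractional along the whole tour. Our algorithm builds on the necklace splitting algorithm of Alon and Graur [17].

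The paper proceeds as follows. Section 2 gives the formulation and its relaxation. Section 3 bounds the gap, and Section 4 presents the polynomial procedure. Lower bounds are proved in Section 5, and Section 6 concludes.

## 2. An ILP formulation for the split with a heterogeneous fleet

### 2.1. Definitions

We write $[a]=\{1,\dots,a\}$ and denote the $k$-th unit vector by $e_k$. Inequalities between vectors are componentwise.

A *giant tour* is a circular order of $n\ge2$ customers, which we identify with the positions $1,\dots,n$. There are $a_k$ vehicles of type $k$, for $k\in[t]$. A *route* $r=(I,k)$ serves a nonempty sequence $I$ of consecutive positions with a vehicle of type $k$. The input lists the feasible routes, of which there are at most $n^2t$, and their rational costs $c(r)\ge0$. We assume throughout:

**(H)** If $(I,k)$ is feasible and $J$ is a nonempty consecutive part of $I$, then $(J,k)$ is feasible and $c(J,k)\le c(I,k)$.

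When distances and travel times satisfy the triangle inequality, (H) holds for any combination of capacities, route length limits, time windows with waiting, and customer–vehicle incompatibilities. Each type may have its own limits, speed, fixed cost and cost per unit distance.

A *split* $S$ is a set of feasible routes that partitions the positions. Let $c(S)$ be its cost and $n_k(S)$ its number of routes of type $k$. Its *excess* is the number of extra vehicles it needs:
$$\mathrm{ex}(S)=\sum_{k\in[t]}\max\{n_k(S)-a_k,\,0\}.$$
Let $z^*$ be the least cost of a split of excess zero, with $z^*=+\infty$ if there is none.

### 2.2. Formulation and Lagrangian relaxation

Fix a position, called the *pivot*, at which a route must end. Renumber the positions so that the pivot is $n$. Build an acyclic multigraph on the nodes $0,\dots,n$, with an arc from $i-1$ to $j$ for each feasible route serving $i,\dots,j$, where $1\le i\le j\le n$. The splits with this pivot are the paths from $0$ to $n$, so the problem reads:

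$$\min\ \sum_r c(r)\,y_r \tag{1}$$
s.t.
$$y\ \text{is a unit flow from }0\text{ to }n, \tag{2}$$
$$\sum_{r\text{ of type }k}y_r\le a_k,\quad\forall k\in[t], \tag{3}$$
$$y_r\in\{0,1\},\quad\forall r. \tag{4}$$

Relaxing (3) with nonnegative multipliers leaves a shortest path problem. Since the flow polytope is integral, the best Lagrangian bound equals the value of the linear program (1)–(3). Let $z_L$ be the minimum of this value over the $n$ pivots. Then $z_L\le z^*$, and $z_L$ is computable in polynomial time.

If $z_L$ is finite, we decompose an optimal flow into paths. This gives splits $S_1,\dots,S_M$ with a common pivot, where $M\le n^2t$, and weights $\alpha_i\ge0$ of sum 1 such that
$$\sum_i\alpha_i\,n_k(S_i)\le a_k\quad(k\in[t]),\qquad\sum_i\alpha_i\,c(S_i)=z_L. \tag{5}$$
All splits built in Sections 3 and 4 have this pivot, so their routes are intervals of $[n]$.

## 3. Rounding the Lagrangian relaxation

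### 3.1. Overview

We represent (5) by a large family of splits and halve the family repeatedly until one split remains. Each halving crosses over all pairs of the family at once. It duplicates about $t$ routes in the whole family, however large the family is. The error left by earlier rounds is halved each time, so the errors form a geometric series.

We work with $d$ general resources. Each feasible route has a nonzero *load* $w(r)\in\mathbb R^d_{\ge0}$, which does not increase when the route is shortened. The load of a split, or of a family of splits, is the sum of the loads of its routes. Families may contain repeated splits. Put
$$\Omega=\operatorname{conv}\big(\{0\}\cup\{w(r): r\text{ feasible}\}\big).$$
Fix a budget $b\in\mathbb R^d_{\ge0}$. A family $F$ of $p$ splits has *deficit at most $U$* if
$$w(F)\le p\,b+x\quad\text{for some }x\in U\Omega.$$
By convexity, $U\Omega+U'\Omega=(U+U')\Omega$ for $U,U'\ge0$.

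### 3.2. The crossover

A *pattern* for a sequence of vectors $v_1,\dots,v_N$ is a pair $(\theta,D)$, with $\theta\in[0,1]^N$ and $D\subseteq[N]$, such that:

- $\theta_j\in\{0,1\}$ whenever $j\notin D$;
- $\theta_j=\theta_{j+1}$ whenever $j,j+1\notin D$.

Its *size* is $|D|$, and its *imbalance* is $\delta=\sum_j(\theta_j-\frac12)v_j$.

The Hobby–Rice theorem [11] states that for every integrable $f:[0,N]\to\mathbb R^g$ there is a function $\sigma:[0,N]\to\{-1,1\}$, with at most $g$ sign changes, such that $\int\sigma f=0$. Proposition 1 is its discrete form.

**Proposition 1.** *Every sequence in $\mathbb R^g$, $g\ge0$, has a pattern of size at most $g$ and imbalance zero.*

**Proof.** Apply the theorem with $f=v_j$ on $(j-1,j)$. Let $\theta_j$ be the measure of the part of $(j-1,j)$ where $\sigma=1$. For each sign change, put into $D$ one index $j$ such that $[j-1,j]$ contains it. □

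Lemma 1 shows that a pattern divides a family into two halves, at the price of one duplicated route per element of $D$.

**Lemma 1.** *Let $F$ be a family of $2p$ splits. There is a sequence $v_1,\dots,v_N\in\mathbb R^d$, with $N\le2pn$, such that every pattern $(\theta,D)$ of imbalance $\delta$ yields two families $A$ and $B$ of $p$ splits each with*
$$w(A)\le\tfrac12w(F)+\delta+x_A,\qquad w(B)\le\tfrac12w(F)-\delta+x_B. \tag{6}$$
*Here $x_A\in u_A\Omega$ and $x_B\in u_B\Omega$, for some $u_A,u_B\ge0$ with $u_A+u_B=|D|$. For rational data, both constructions take polynomial time.*

**Proof.** Group $F$ into $p$ pairs and consider one pair $(P,Q)$. We treat the routes of $P$ and of $Q$ as distinct objects.

*Blocks.* Call a route of $Q$ *inner* if its interval is contained in that of a route of $P$. Call a route of $P$ inner if its interval is strictly contained in that of a route of $Q$. All other routes are *outer*.

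The routes of one split are disjoint. Hence an inner route lies in exactly one route of the other split, and that route is outer. A *block* consists of an outer route and the inner routes it contains. No outer route contains another, so ordering them by first position also orders them by last position. We order the blocks accordingly.

Each position lies in one route of $P$ and one route of $Q$. These two routes have the following property:

(∗) They belong to the same block, or they are the outer routes of two consecutive blocks.

Indeed, if one of them is inner, the other contains it. If both are outer, any outer route ranked between them would be a third route containing the position.

Concatenate the block sequences of all $p$ pairs and number the blocks $1,\dots,N$. Let $P_j$ and $Q_j$ be the total loads of the $P$-routes and the $Q$-routes of block $j$. Define $v_j=P_j-Q_j$.

*Children.* Given a pattern, each pair produces a first child as follows.

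- From a block $j\notin D$, take the $P$-routes if $\theta_j=1$ and the $Q$-routes if $\theta_j=0$.
- From a block $j\in D$, take only the outer route.

The second child is defined in the same way from $(1-\theta,D)$.

Each child covers every position. To see this, apply (∗). If the two routes containing the position are in the same block, one of them is taken. Otherwise they are the outer routes of blocks $j$ and $j+1$. If either block is in $D$, its outer route is taken. If neither is, then $\theta_j=\theta_{j+1}$, and again one of the two routes is taken.

*Loads.* We have
$$\sum_j\big(\theta_jP_j+(1-\theta_j)Q_j\big)=\tfrac12w(F)+\delta.$$
A block $j\notin D$ contributes exactly its term of this sum to the first child.

Now let $j\in D$, and suppose that its outer route $r$ belongs to $P$, so that $P_j=w(r)$. The contribution to the first child exceeds the term by at most $(1-\theta_j)w(r)$. For the second child, the corresponding surplus is at most $\theta_jw(r)$. The two coefficients sum to 1, and they are exchanged when $r$ belongs to $Q$. Summing over $D$ gives (6) for the first and the second children.

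*Trimming.* Delete routes from each child until it is a minimal cover. The remaining routes have strictly increasing first and last positions. Remove from each route the positions covered by its predecessor. By (H), the result is a split, and its load has not increased. □

#### 3.2.1. An illustrative example

Let $n=8$, and write $[i,j]$ for the route serving $i,\dots,j$. Take
$$P=\{[1,2],[3,6],[7,8]\},\qquad Q=\{[1,1],[2,3],[4,4],[5,5],[6,8]\}.$$
There are four blocks, with outer routes $[1,2]$, $[2,3]$, $[3,6]$ and $[6,8]$. The pattern $\theta=(1,\frac12,0,0)$, $D=\{2\}$ gives the children
$$\{[1,2],[2,3],[4,4],[5,5],[6,8]\}\quad\text{and}\quad\{[1,1],[2,3],[3,6],[7,8]\}.$$
Only $[2,3]$ is duplicated. Trimming replaces $[2,3]$ by $[3,3]$ in the first child, and $[3,6]$ by $[4,6]$ in the second.

### 3.3. The gap of the relaxation

Balancing all $d$ resources would duplicate $d$ routes per round. Lemma 2 saves one of them by allowing an imbalance in the direction of the current error.

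**Lemma 2.** *Let $\eta>0$. If a family of $2p$ splits has deficit at most $d-1+\eta$, then some family of $p$ splits has deficit at most $d-1+\eta/2$.*

**Proof.** Put $U=d-1+\eta$, and let $w(F)\le2p\,b+x$ with $x\in U\Omega$. We may assume that $x\ne0$, since otherwise we can replace $x$ by $Uw(r)$ for any feasible route $r$.

Project the vectors of Lemma 1 onto the hyperplane orthogonal to $x$, and apply Proposition 1. We obtain a pattern of size at most $d-1$ whose imbalance is $\delta=-\tau x/2$ for some real $\tau$. Replacing $\theta$ by $1-\theta$ if necessary, we have $\tau\ge0$. By (6),
$$w(A)\le p\,b+\frac{1-\tau}2x+x_A,\qquad w(B)\le p\,b+\frac{1+\tau}2x+x_B.$$

If $\tau\ge1$, then $A$ has deficit at most $u_A\le d-1$, because $x\ge0$.

If $\tau<1$, the deficits of $A$ and $B$ are at most $\frac{1-\tau}2U+u_A$ and $\frac{1+\tau}2U+u_B$. These numbers sum to at most $U+d-1$, so one of them is at most $d-1+\eta/2$. □

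**Theorem 1.** *Assume (H), and let the loads be as in Section 3.1. Let $S_1,\dots,S_M$ be splits with a common pivot, and suppose that $\sum_i\alpha_iw(S_i)\le b$ for weights $\alpha_i\ge0$ of sum 1. Then some split $S$ satisfies $w(S)\le b+x$ with $x\in(d-1)\Omega$.*

**Proof.** Fix $s\ge1$ and take $\lfloor2^s\alpha_i\rfloor$ copies of each $S_i$. Add copies of $S_1$ to reach $2^s$ splits. Fewer than $M$ copies are added, and each has at most $n$ routes. The family therefore has deficit at most $Mn$.

Applying Lemma 2 $s$ times gives a single split of deficit at most $d-1+Mn/2^s$. There are finitely many splits, so one of them is obtained for infinitely many $s$. Since $\Omega$ is compact, this split has deficit at most $d-1$. □

**Theorem 2.** *Assume (H).*

*(i) If $z_L$ is finite, some split has excess at most $t-1$.*

*(ii) If $z_L$ is finite, some split has excess at most $t$ and cost at most $z_L+t\,c_{\max}$.*

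*(iii) If a split exists, one can compute in polynomial time a number $\xi$ such that $\xi\le\min_S\mathrm{ex}(S)\le\xi+t-1$.*

**Proof.** (i) Apply Theorem 1 to (5), with $d=t$, $w(I,k)=e_k$ and $b=a=(a_1,\dots,a_t)$. The coordinates of any $x\in(t-1)\Omega$ are nonnegative and sum to at most $t-1$.

(ii) Take $d=t+1$, $w(I,k)=(e_k,c(I,k))$ and $b=(a,z_L)$. For $x\in t\Omega$, the first $t$ coordinates sum to at most $t$, and the last is at most $t\,c_{\max}$.

(iii) Replace $a_k$ by $a_k+\xi_k$ in (3), with $\xi_k\ge0$. Let $\xi$ be the minimum of $\sum_k\xi_k$ over all fractional flows and all pivots. Every split has excess at least $\xi$. For the upper bound, argue as in (i) with $b_k=a_k+\xi_k$. □

Theorem 1 also covers other additive limits, such as depot capacities or an emission budget, provided that the loads satisfy the conditions of Section 3.1. Each such limit adds one to $d$.

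## 4. A polynomial split procedure

The only step of Section 3 that we cannot perform efficiently is Proposition 1. We now replace it by an algorithm that returns a larger pattern, whose size is still bounded independently of $N$.

### 4.1. The balancing algorithm

A *string* is a set of consecutive indices. Lemma 3 is a variant of the theorem of Stromquist and Woodall [12] in which each string has its own share. Its proof uses the digit-by-digit rounding of Lovász et al. [18].

**Lemma 3.** *Let a sequence in $\mathbb R^d$ be divided into strings, and give all terms of each string a common value in $[0,1]$. One can mark at most $2d$ terms and assign new values in $[0,1]$ so that:*

- *the sum of the vectors, weighted by their values, is unchanged;*
- *unmarked terms have value 0 or 1;*
- *adjacent unmarked terms of the same string have equal values.*

**Proof.** View the vectors as a step function $f$, as in Proposition 1, and the values as a step function $\chi$. Let $V(\chi)$ be the sum of the absolute jumps of $\chi$ at points interior to the strings. Initially, $V(\chi)=0$.

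Suppose that $\chi$ takes values in $2^{-j}\mathbb Z\cap[0,1]$, where $j\ge1$. Let $O$ be the set on which $\chi$ is an odd multiple of $2^{-j}$. Apply the Hobby–Rice theorem to $f\mathbf 1_O$, and put $\psi=2^{-j}\sigma\mathbf 1_O$. Both $\chi+\psi$ and $\chi-\psi$ take values in $2^{1-j}\mathbb Z\cap[0,1]$, and both preserve $\int\chi f$.

At a point where $\chi$ jumps, the jump of $\psi$ is no larger in absolute value. Indeed, if the parity of $2^j\chi$ changes, $\psi$ jumps by $2^{-j}$. Otherwise $\chi$ jumps by at least $2^{1-j}$. At such a point, the absolute jumps of $\chi+\psi$ and $\chi-\psi$ therefore average to that of $\chi$.

Elsewhere, $\psi$ has at most $d$ jumps, each of size $2^{1-j}$. Hence one of the two functions has variation at most $V(\chi)+2^{1-j}d$.

If the initial values are dyadic, we repeat this down to $j=1$. We obtain a $\{0,1\}$-valued function with the same integral and at most $2d$ jumps interior to the strings. For arbitrary values, approximate them by dyadic ones, and pass to a subsequence in which the jump positions converge and the sequence of zeros and ones on each string is fixed.

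Finally, give each term the average of this function over its unit interval. For each interior jump, mark one term whose closed interval contains it. □

Algorithm 1 maintains a partition of $[N]$ into strings, on each of which $\theta$ is constant, such that
$$\sum_j\theta_jv_j=\tfrac12\sum_jv_j. \tag{7}$$
A string is *open* if its value is fractional. For $N\le2^d$, the procedure is that of Alon and Graur [17]. For longer sequences, we can afford an exhaustive search that shortens the open strings by a factor $N^{1/d}$ in each round.

**Algorithm 1.** Balancing.

```
Input : vectors v_1, ..., v_N in Q^d.
Output: a pattern (θ, D) of imbalance zero.
1  Start with the single string [N], of value 1/2;
2  if N ≤ 2^d then R := 2 else R := ⌈N^(1/d)⌉;
3  while some open string has more than one element do
4    Divide each open string, of length l, into at most R parts
       of length at most ⌈l/R⌉;
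5    if N ≤ 2^d then
6      Find a basic solution of (7), with one variable in [0,1]
         per part; each part becomes a string;
7    else
8      Try all ways to mark at most 2d parts and to give the value
         0 or 1 to each maximal run of unmarked parts of a string,
         until (7) can be met with values in [0,1] on the marked
         parts; the marked parts and the runs become strings;
9  end while
10 return θ and the set D of the last indices of the strings;
```

**Proposition 2.** *Algorithm 1 runs in polynomial time. It returns a pattern of imbalance zero and size at most $1+4d\min\{d,\lceil\log_2N\rceil\}$.*

**Proof.** After $i$ rounds, every open string has length at most $\lceil N/R^i\rceil$. At termination the open strings are singletons. The output is therefore a pattern, and its size is the number of strings.

Suppose that $N\le2^d$. The system of line 6 is feasible, since the parts can keep their old values. A basic solution has at most $d$ fractional values. So there are never more than $d$ open strings, and each of the at most $\lceil\log_2N\rceil\le d$ rounds adds at most $d$ strings.

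Suppose that $N>2^d$. Apply Lemma 3 to the open strings, with each part replaced by the sum of its vectors. This shows that line 8 succeeds. There are never more than $2d$ open strings, and each round adds at most $4d$ strings. Since $R^d\ge N$, there are at most $d$ rounds.

In such a round there are at most $2dR$ parts, hence at most $(eR)^{2d}$ choices of marks. Each choice leaves at most $4d$ runs. Since $R\le2N^{1/d}$, the number of linear programs solved is at most
$$(eR)^{2d}\,2^{4d}\le(8e)^{2d}N^2<2^{9d}N^2<N^{11}.$$

In both cases, all fractional values are recomputed in every round. The data of each linear program are thus sums and half-sums of input vectors, and have polynomial encoding length. □

### 4.2. Main algorithm

Algorithm 2 combines the relaxation, the crossover and the balancing algorithm. It uses $d=t+1$, $w(I,k)=(e_k,c(I,k))$ and $b=(a,z_L)$.

**Algorithm 2.** Lagrangian split for a heterogeneous fleet.

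```
Input : the feasible routes, their costs and a_1, ..., a_t.
Output: a split, or the answer "no split has excess zero".
1  Compute z_L; if z_L = +∞ then return "no split has excess zero";
2  Compute S_1, ..., S_M and α_1, ..., α_M satisfying (5);
3  if t > n then return S_1;
4  s := ⌈log2(Mn)⌉;
5  F := ⌊2^s α_i⌋ copies of each S_i, filled up to 2^s with S_1;
6  while F has more than one split do
7    Build the sequence of Lemma 1 and apply Algorithm 1 to it;
8    F := the family A of Lemma 1;
9  end while
10 return the split in F;
```

**Theorem 3.** *Assume (H). Algorithm 2 is deterministic and runs in time polynomial in the input size, with $t$ part of the input. If $z_L=+\infty$, it correctly reports that no split has excess zero. Otherwise it returns a split $S$ with*
$$\mathrm{ex}(S)\le E\quad\text{and}\quad c(S)\le z_L+E\,c_{\max},$$
*where $E=O(t\min\{t,\log n\})$ and $E\le8(t+1)^2+3$.*

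**Proof.** The answer in line 1 is correct because $z_L\le z^*$. If $t>n$, every split has fewer than $t$ routes, and we can take $E=t$.

Let $t\le n$. The initial family has fewer than $2Mn$ splits, so every sequence built in line 7 has length $N\le2Mn^2\le2n^5$. By Lemma 1 and Proposition 2, the running time is polynomial, and every pattern has size at most
$$g=1+4d\min\{d,\lceil\log_2(2n^5)\rceil\}.$$

The initial deficit is at most $Mn\le2^s$, as in Theorem 1. By (6) with $\delta=0$, one round turns a deficit of at most $U$ into a deficit of at most $U/2+g$. The final deficit is therefore at most $E=1+2g$. The bounds on excess and cost follow as in Theorem 2(ii). □

Deleting all routes that cost more than a given threshold preserves (H). When $z^*$ is finite, we may run Algorithm 2 for every threshold and keep the cheapest output. Its cost is at most $z^*+E\,c^*$, where $c^*$ is the cost of the most expensive route of an optimal split.

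## 5. Lower bounds

All instances in this section have capacity constraints only, integer demands polynomial in $n$ and $t$, and zero costs. In particular, they satisfy (H).

### 5.1. Instances built from walks

Let $t\ge2$. A *walk* starts at the origin of $\mathbb Z^{t-1}$ and takes steps $\pm e_j$. Suppose that we are given some walks and a target $z\in\mathbb Z^{t-1}$. We require that, for each $j$, the walks contain at least $-z_j$ steps equal to $-e_j$. Adding a walk with no steps if necessary, we assume that the number of walks is odd.

*Customers.* A walk with $\ell$ steps gives a segment of $2\ell+1$ customers. Its step $s$ has a *first link*, joining customers $2s-1$ and $2s$ of the segment, and a *second link*, joining $2s$ and $2s+1$. These two links have *classes* $(j+1,j)$ if the step is $e_j$, and $(j,j+1)$ if it is $-e_j$. The segments are placed around the giant tour and joined by links of class $t+1$. Note that $n$ is odd.

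*Demands.* Let $\kappa_i$ be the class of the link between positions $i$ and $i+1$, with indices modulo $n$. Put $K=6n(t+1)$. Define the demands and the capacities by
$$q_i=K+\sum_{h=0}^{n-1}(-1)^h\kappa_{i+h},\qquad C_k=2K+2k.$$
Since $n$ is odd, $q_i+q_{i+1}=2K+2\kappa_i$. Also, $|q_i-K|\le K/6$, so one customer always fits in a vehicle and three never do. Thus a route of type $k$ is feasible exactly when it serves one customer, or two customers joined by a link of class at most $k$.

*Fleet.* The *rank* of a route is the class of its link, or 1 if it serves one customer. For a partition into routes, let $N_k$ be the number of routes of rank at least $k$.

Choosing a prefix of each walk defines such a partition. It uses the first links of the steps in the prefix and the second links of the other steps, and leaves one customer alone in each segment. Let $N_k^0$ be the value of $N_k$ when all prefixes are empty. If the endpoints of the prefixes sum to $\gamma$, then
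$$N_1=N_1^0,\qquad N_{j+1}=N_{j+1}^0+\gamma_j\quad(j\in[t-1]). \tag{8}$$
With $z_0=0$ and $A_{t+1}=0$, set
$$A_k=\min_{1\le i\le k}\,(N_i^0+z_{i-1}),\qquad a_k=A_k-A_{k+1}\quad(k\in[t]).$$
Every step $-e_j$ contributes 1 to $N^0_{j+1}$. Hence $A_t\ge0$, and all $a_k$ are nonnegative.

Proposition 3 shows that an extra vehicle buys at most one additional run of consecutive steps.

**Proposition 3.**

*(i) If some choice of prefixes has $\gamma\le z$, there is a split of excess zero. If a convex combination of the vectors $\gamma$ of several choices is at most $z$, then $z_L$ is finite.*

*(ii) If a split has excess at most $E$, there is a set $X$ of steps whose sum is at most $z_j+2E$ in every coordinate $j$. This set consists of a prefix of each walk and at most $E$ further runs of consecutive steps, each within one walk.*

**Proof.** (i) Since $N_k$ is nonincreasing in $k$, (8) gives $N_k\le A_k$ for all $k$. The number of vehicles of type at least $k$ is $A_k$. We can therefore assign the routes, by decreasing rank, to the vehicles, by decreasing type. For a convex combination, the same inequalities hold on average. The same assignment, made fractionally, then satisfies (2) and (3), with the pivot at the end of a segment.

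(ii) The split satisfies $N_k\le A_k+E$ for all $k$. Let $X$ be the set of steps whose first link is used, and let $Y$ be the set of steps with neither link used. No step uses both of its links.

There are $N_1^0$ customers with an odd number in their segment, and no route contains two of them. The remaining routes serve the middle customers of the steps in $Y$. Hence $N_1=N_1^0+|Y|$, and so $|Y|\le E$.

Comparing with the partition given by the empty prefixes, step by step, we get
$$N_{j+1}\ge N_{j+1}^0+\Big(\sum_{v\in X}v\Big)_j-|Y|.$$
Since $N_{j+1}\le N_{j+1}^0+z_j+E$, the bound on the sum follows.

Finally, a step in $X$ cannot directly follow a step whose second link is used, because the two links share a customer. So each maximal run of $X$ either starts its walk or follows a step of $Y$. □

### 5.2. Results for the relaxation

**Theorem 4.** *For every $t\ge2$, there is an instance with $t$ capacities in which $z_L$ is finite and every split has excess at least $t-2$.*

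**Proof.** Put $L=2t(t-1)$. Use a single walk which, for $j=1,\dots,t-1$ in turn, goes straight to $-Le_j$ and returns to the origin. Let $z=(-2t,\dots,-2t)$. This is the average of the points $-Le_j$, so $z_L$ is finite by Proposition 3(i).

Suppose that a split has excess $E<t$. By Proposition 3(ii), there are at most $E+1$ runs whose total sum is negative in all $t-1$ coordinates. The sum of one run is a difference of two points of the walk. Each such point is nonpositive and has at most one nonzero coordinate, so the sum of one run is negative in at most one coordinate. Hence $E+1\ge t-1$. □

### 5.3. Results for arbitrary algorithms

Consider constraint satisfaction instances with alphabet $[H]$ and $m$ constraints, each on two variables, where every variable occurs in between 1 and $\Delta$ constraints. The *gap problem* is to distinguish satisfiable instances from those in which every assignment violates more than $\varepsilon_0m$ constraints. For suitable constants $\Delta$ and $\varepsilon_0\in(0,1)$, the following is known.

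- The gap problem is NP-hard. This is the PCP theorem (see Dinur [19]).
- Under ETH, it cannot be solved in time $f(m)H^{m^{1-\eta}}$, for any $\eta>0$ and any computable $f$ (Guruswami et al. [20, Theorems 1.2 and 4.1]).

In both cases, the bound $\Delta$ comes from the degree reduction in [19]. That reduction keeps the alphabet, and changes the number of constraints and the gap only by absolute constant factors.

**Theorem 5.** *There is a constant $\varepsilon>0$ such that, for instances with $t$ capacities, it is NP-hard to distinguish those having a split of excess zero from those in which every split has excess greater than $\varepsilon t$. Under ETH, this cannot be done in time $f(t)\,n^{t^{1-\eta}}$, for any $\eta>0$ and any computable $f$.*

**Proof.** Take an instance of the gap problem. We may assume that each constraint allows some pair of values, since otherwise the instance is plainly unsatisfiable. Call the variables and the constraints *objects*.

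Each object receives its own *guard* coordinate. Each incidence between a constraint $\varphi$ and a variable $u$ receives two further coordinates. Let $h_{\varphi u}$ be the vector equal to $(1,-1)$ on these two coordinates and zero elsewhere. There are at most $2m+m+4m$ coordinates, so $t\le8m$.

Each object has a list of *options*.

- A variable $u$ has the option $\beta\sum_{\varphi\ni u}h_{\varphi u}$ for each $\beta\in[H]$.
- A constraint $\varphi$ on $(u,u')$ has the option $-\beta h_{\varphi u}-\beta'h_{\varphi u'}$ for each allowed pair $(\beta,\beta')$.

Put $L=2t+1$. The walk of an object visits $L$ times each of its option vectors in turn, along shortest lattice paths. At each of these points it makes an *excursion* of $L$ steps down its guard coordinate and $L$ steps back. The target $z$ is $-L$ on the guards and 0 elsewhere. The resulting $n$ is polynomial in $m$ and $H$.

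Given a satisfying assignment, stop each walk at the bottom of the corresponding excursion. The endpoints sum to $z$, so there is a split of excess zero.

Conversely, put $\varepsilon=\varepsilon_0/(8\Delta)$, and suppose that a split has excess $E\le\varepsilon t$. Then $2E<L$. Take $X$ from Proposition 3(ii). Call an object *regular* if $X$ meets its walk in a prefix. At most $E$ objects are irregular.

Only the walk of an object moves in its guard coordinate. The prefix of a regular object therefore ends with guard value at most $-L+2E<0$. It ends inside an excursion, and so it selects an option. Give each regular variable its selected value, and give the other variables arbitrary values.

Let $\varphi$ be a regular constraint whose two variables are regular, and let $u$ be one of them. Only the walks of $\varphi$ and $u$ move in the two coordinates of this incidence. If they select the values $\beta$ and $\tilde\beta$ for $u$, then $L|\beta-\tilde\beta|\le2E<L$, so $\beta=\tilde\beta$. Hence $\varphi$ is satisfied.

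The assignment thus violates at most $\Delta E\le\varepsilon_0m$ constraints. This proves the reduction. Both claims follow, because $t\le8m$ and $n\le(mH)^{O(1)}$. □

Our last result relates the distance between Theorems 2 and 3 to *necklace halving*. In that problem, a row of beads has $g$ colours, and colour $i$ occurs an even number $m_i$ of times. The task is to select exactly half of each colour using few cuts. It can always be done with $g$ cuts, but we know of no polynomial algorithm that uses $O(g)$ cuts (see [17]).

**Proposition 4.** *Suppose that, for some constant integer $C$, a polynomial algorithm finds a split of excess at most $Ct$ in every capacity instance with finite $z_L$. Then necklaces can be halved with $O(g)$ cuts in polynomial time.*

**Proof.** Put $t=2g+1$, $E=Ct$ and $L=2E+1$. Build one walk by replacing each bead of colour $i$ with $L$ steps $e_i$ followed by $L$ steps $-e_{g+i}$. Let $z$ be half of its endpoint, so that $z_L$ is finite.

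The algorithm and Proposition 3(ii) give a set $X$ of at most $E+1$ runs. Let $f_i$ and $p_i$ count the beads of colour $i$ that lie fully and partly in $X$. Coordinates $i$ and $g+i$ give
$$Lf_i\le Lm_i/2+2E,\qquad L(f_i+p_i)\ge Lm_i/2-2E.$$
Hence $f_i\le m_i/2\le f_i+p_i$. The full beads form at most $E+1$ intervals, and there are at most $2E+2$ partial beads. Selecting the full beads and a suitable subset of the partial ones takes $O(E)$ cuts. □

## 6. Conclusion

We have shown that, under assumption (H), the Lagrangian approach to the split extends to heterogeneous fleets with an error that does not grow with the tour. For $t\ge2$, the worst-case number of extra vehicles needed by a feasible relaxation is $t-2$ or $t-1$. Unless P = NP, no polynomial method estimates the number of extra vehicles within $o(t)$. A polynomial procedure constructs a split with $O(t\min\{t,\log n\})$ extra vehicles, together with an additive bound on its cost.

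Two questions remain open. The first is whether $t-2$ extra vehicles always suffice. The second is whether a split with $O(t)$ extra vehicles can be constructed in polynomial time. By Proposition 4, a positive answer would also give a polynomial algorithm for halving necklaces with a linear number of cuts.
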